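# Sparse Predictive Density Estimation under Generic Past and Future Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of $Y\sim N(B\theta,I)$ from $X\sim N(A\theta,I)$ under Kullback–Leibler loss, when $\theta\in\mathbb R^p$ has at most $s$ non-zero coordinates, $s\to\infty$ and $s/p\to0$. Put $H=s\log(p/s)$. For orthogonal designs with variance ratio $r$, the minimax risk is known to be asymptotic to $H/(1+r)$. We determine it up to $o(H)$ for generic designs that need be neither orthogonal nor proportional. The designs are either deterministic, with sparsity in a uniformly random basis, or have independent Gaussian columns with a general covariance across observations. We assume that the future design has at most a constant multiple of the energy of the past design, and that the effective rank is at least a constant multiple of $H$. The risk is the value of a log-determinant problem over Gaussian priors. For an $n\times p$ Gaussian design that is replicated in the future, with $n\gg\log p$, it is asymptotic to
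$$\frac n2\log\frac{1+r}{r+e^{-2H/n}}.$$
For Gaussian columns we also find the random-design minimax risk, which can be smaller than the fixed-design risk by an arbitrarily large factor.

## 1 Introduction and main result

A forecaster who fits a regression usually has to predict at design points other than those observed. Mukherjee (2013) formulates this problem in the following model, where we have absorbed the known noise levels into the designs.

**Sparse Gaussian Regression Model**
$$\textbf{M.1}\qquad X\sim N(A\theta,I_n),\qquad Y\sim N(B\theta,I_m),\qquad \theta\in\Theta(p,s)=\{\theta\in\mathbb R^p:\|\theta\|_0\le s\}.$$

The past $X$ and the future $Y$ are independent given $\theta$, and $A,B$ are known. With $\phi$ the standard normal density, the risk of a predictive density $\hat q$ and the minimax risk are
$$\rho(\theta,\hat q)=\mathbb E_\theta\log\frac{\phi(Y-B\theta)}{\hat q(Y|X)},\qquad R(A,B)=\inf_{\hat q}\sup_{\theta\in\Theta(p,s)}\rho(\theta,\hat q).$$

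Mukherjee (2013, Chapter 4) and Mukherjee & Johnstone (2015) solve the orthogonal case $A=I$, $B=r^{-1/2}I$, where $R\sim(1+r)^{-1}s\log(p/s)$. They show that an optimal rule must diversify its risk over several explanations of the past. Later work in sequence models treats Bayes rules (Mukherjee & Johnstone 2022), counts (Yano, Kaneko & Komaki 2021) and horseshoe priors (Zhai & Ročková 2026). For sparse regression, Ročková (2023) obtains adaptive rates, without exact constants. Unequal past and future designs have been studied without sparsity by George & Xu (2008), Kobayashi & Komaki (2008) and Sarkar, Mukherjee & Yano (2026).

In point estimation with Gaussian design, the exact constant is available when $n\gg s\log(p/s)$ (Su & Candès 2016, Guo, Ghosh, Weng & Maleki 2024). The design is then nearly orthogonal on sparse vectors. Verzelen (2012) shows that the rates change when $n$ is of order $s\log(p/s)$. Reeves, Xu & Zadik (2019) find a sharp recovery threshold for binary signals.

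### 1.1 Our contributions

We evaluate the minimax risk of **M.1** for generic pairs of designs, including the regime $n\asymp s\log(p/s)$ where near-orthogonality fails. We allow unequal singular values, dependence between past and future regressors, and changes of variance that differ across groups of regressors.

The answer is that a sparse prior can imitate a Gaussian prior, subject to a budget of $s\log(p/s)$ nats. The budget pays for the information that past and future together carry about the signal. It also pays for tailoring the signal to the realized design.

### 1.2 Description of the main results

**Notation and preliminaries.** Throughout, $s\to\infty$ and $s/p\to0$, while $n$ and $m$ may vary with $(p,s)$. We write
$$L=\log(p/s),\qquad H=sL.$$
The matrix $C$ is $A$ stacked above $B$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. Subscripts $x$ and $y$ denote the past and future blocks of a vector or covariance matrix on $\mathbb R^{n+m}$. For covariance matrices $\Sigma$ and $M$, put
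$$J(\Sigma)=\tfrac12\log\det(I+\Sigma),\qquad J_x(\Sigma)=\tfrac12\log\det(I+\Sigma_x),\qquad U=J-J_x,$$
$$D(\Sigma\|M)=\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,M)\big).$$
Thus $U(\Sigma)$ is the Bayes predictive risk when the signal $C\theta$ has law $N(0,\Sigma)$. The divergence $D$ is finite exactly when $\Sigma$ and $M$ have the same range.

A design is described by a fixed number of covariance matrices $\Omega_1,\dots,\Omega_T$. For a fixed $\kappa\ge1$, each of them satisfies
$$\operatorname{tr}\Omega_x=1,\qquad \operatorname{tr}\Omega\le\kappa,\qquad \|\Omega\|\le\kappa/H. \tag{1.1}$$
The first condition only fixes the units of $\theta$. The second bounds the energy of the future design relative to the past. The third makes the effective rank at least $H/\kappa$.

Let $\mathcal C$ be the cone of matrices $M=\sum_t\tau_t\Omega_t$ with $\tau_t\ge0$, and write $|\tau|=\sum_t\tau_t$. Define
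$$V=\sup\big\{U(\Sigma):\ \Sigma\succeq0,\ M\in\mathcal C,\ J(\Sigma)+D(\Sigma\|M)\le H\big\}, \tag{1.2}$$
$$V_0=\sup\big\{U(M):\ M\in\mathcal C,\ J(M)\le H\big\}. \tag{1.3}$$
Clearly $V_0\le V\le H$. If some $\Omega_t$ has $\operatorname{tr}\Omega_{t,y}\ge1/\kappa$, then $V_0\ge H/(8\kappa^2)$ by Lemma 2.1. In that case the theorems below give exact constants.

**Results.** The first theorem concerns deterministic matrices and sparsity in a typical basis.

**Theorem 1.1.** *Let $A,B$ be deterministic, and suppose that $\Omega_1=CC'/p$ satisfies (1.1). Take $T=1$, and let $\Psi$ be uniformly distributed on the $p\times p$ orthogonal matrices. Then*
$$R(A\Psi,B\Psi)=V+o_P(H).$$

In the second theorem each regressor is a Gaussian process over the $n+m$ observations. The columns of $C$ are independent, and column $i$ has law $N(0,\Omega_{t(i)})$. The classes $t(i)$ are known, and the size $p_t$ of each class satisfies $\log(p_t/s)\sim L$. We also consider the random-design risk
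$$\bar R=\inf_{\hat q}\sup_{\theta\in\Theta(p,s)}\mathbb E_C\,\rho(\theta,\hat q),$$
in which $\hat q$ may depend on $C$ but $\theta$ may not.

**Theorem 1.2.** *For these Gaussian designs, under (1.1),*

*(a) $R(A,B)=V+o_P(H)$;*

*(b) $\bar R=V_0+o(H)$.*

Three cases can be made explicit. The first contains the orthogonal theorem and extends it to unequal variance ratios.

**Corollary 1.3.** *Fix $r_1,\dots,r_T\in(0,\infty)$ and take classes as above. Let $A,B$ be deterministic. Suppose that, uniformly over $2s$-sparse $u$,*
$$\|Au\|^2=(1+o(1))\|u\|^2,\qquad \|Bu\|^2=(1+o(1))\sum_iu_i^2/r_{t(i)}.$$
*Then $R(A,B)\sim H/(1+\min_tr_t)$.*

**Corollary 1.4.** *Let $A$ have independent $N(0,1/n)$ entries, and let $B=r^{-1/2}A$ with $r$ fixed. If $n/\log p\to\infty$, then*
$$R(A,B)=(1+o_P(1))\,\frac n2\log\frac{1+r}{r+e^{-2H/n}}. \tag{1.4}$$

**Corollary 1.5.** *Let all entries of $A$ and $B$ be independent, with laws $N(0,1/n)$ and $N(0,\alpha/n)$ respectively. Let $\alpha>0$ be fixed, and let $n/H$ and $m/H$ have limits in $(0,\infty)$. Then Theorem 1.2 applies, and $V$ is the supremum of $\frac m2\log(1+\alpha b)$ over $a,b>0$ such that*
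$$\frac n2\log(1+a)+\frac m2\log(1+\alpha b)+\Big[\frac{n+m}2\log\frac{na+mb}{n+m}-\frac n2\log a-\frac m2\log b\Big]\le H. \tag{1.5}$$
*The value $V_0$ is the same supremum restricted to $a=b$. Moreover $\liminf(V-V_0)/H>0$.*

### 1.3 New phenomena

Formula (1.4) joins two known results. For $n\gg H$ it gives the sparse risk $H/(1+r)$. For $n\ll H$ it gives $\frac n2\log(1+1/r)$, the minimax risk without sparsity (Liang & Barron 2004).

Mukherjee (2013, Section 1.1) suggests that the eigenvalues of $(A'A)^-B'B$ replace $r$ in non-orthogonal models. Under sparsity this matrix does not determine the risk. Take $n\asymp H$ in Corollary 1.4, append the rows of $\delta I_p$ to $A$ with $\delta\to0$, and keep $B=r^{-1/2}A$. Then $(A'A)^{-1}B'B=r^{-1}I$, as in the orthogonal model. By Lemma 5.1 the risk is still (1.4), whose constant is strictly below $1/(1+r)$.

Fixed and random designs have different constants even without covariate shift. Take $\alpha=1$, $n\sim H$ and $m\le n/2$ in Corollary 1.5. Then $V_0=Hm/(n+m)\le(1+o(1))m$. At $a=1$, $b=n/m$ the left side of (1.5) is at most $(n+m/2)\log2<H$, so $V\ge\frac m2\log(1+n/m)$. The ratio $V/V_0$ is therefore unbounded as the limit of $m/n$ decreases.

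### 1.4 Organization of the paper

Section 2 outlines the proof and analyses (1.2). Sections 3 and 4 prove the lower and upper bounds of Theorem 1.2. Section 5 deduces Theorem 1.1 and the corollaries. Two standard lemmas are proved in the Appendix.

## 2 Proof overview

Suppose Nature uses a dictionary of $e^H$ sparse vectors whose signals resemble draws from $N(0,M)$. Keeping only those that resemble $N(0,\Sigma)$ costs $D(\Sigma\|M)$ nats. Observing the past removes another $J_x(\Sigma)$ nats, which leaves
$$S(\Sigma,M)=H-D(\Sigma\|M)-J_x(\Sigma).$$
The statistician can use a Gaussian predictive density and lose $U(\Sigma)$, or diversify over the surviving vectors and lose $S(\Sigma,M)$. The constraint in (1.2) is exactly $U\le S$.

The difficulty is that sparse vectors share coordinates, so their signals are dependent. For the lower bound we build the signal one coordinate at a time. For the upper bound we show that an excessive number of survivors must share many coordinates, which can then be identified at negligible cost.

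Below, $\varepsilon\in(0,1)$ is fixed, and inequalities are asserted for large $s$ and $L$. The constants $K,c>0$ may depend on $\kappa,T,\varepsilon$. The constants $K_0,K_1$ depend only on $\kappa$.

### 2.1 The variational problem

**Lemma 2.1.** *Let $M=\sum_t\tau_t\Omega_t\in\mathcal C$.*

*(a) If $D(\Sigma\|M)<b$, there is $z\in(0,1]$ with $J(z\Sigma)+D(z\Sigma\|zM)\le b$ and*
$$U(z\Sigma)\ge\min\{U(\Sigma),\ S(\Sigma,M)+b-H\}.$$
*Consequently $\min\{U(\Sigma),S(\Sigma,M)\}\le V$ for all $\Sigma$, and $\min\{U(M),S(M,M)\}\le V_0$.*

*(b) If $J(\Sigma)+D(\Sigma\|M)\le H$, then $|\tau|\le e^{8\kappa}H/\kappa$, and so $\|M\|\le e^{8\kappa}$.*

*(c) For each $t$, $V_0\ge H\operatorname{tr}\Omega_{t,y}/(8\kappa)$.*

*Proof.* (a) Scaling both arguments leaves $D$ unchanged. If $z=1$ satisfies the constraint, use it. Otherwise choose $z$ giving equality. Then $U(z\Sigma)=b-D-J_x(z\Sigma)\ge b-D-J_x(\Sigma)$. For the consequence take $b=H$, and note that $S\le0$ if $D\ge H$.

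(b) Put $G_0=(I+M)^{-1}$. Adding standard normal noise to both laws can only decrease $D$, so
$$D\ge J(M)-J(\Sigma)+\tfrac12\operatorname{tr}G_0(\Sigma-M).$$
The variational formula for relative entropy, with test function $-\xi'G_0\xi/2$, gives
$$D\ge-\tfrac12\operatorname{tr}G_0\Sigma+\tfrac12\log\det(I+G_0M).$$
Add these, and use $w-\log(1+w)\le w^2/2$ and $\{\mu/(1+\mu)\}^2\le\log(1+\mu)$ for $w,\mu\ge0$. We get $J(\Sigma)+2D\ge J(M)/2$, so $J(M)\le4H$. Since $\operatorname{tr}M\ge|\tau|$ and $\|M\|\le\kappa|\tau|/H$, concavity of the logarithm gives
$$J(M)\ge\frac H{2\kappa}\log(1+\kappa|\tau|/H).$$
The claim follows.

(c) Take $M=(H/\kappa)\Omega_t$, so that $J(M)\le H$ and $\|M\|\le1$. Under the prior $N(0,M)$, the covariance of the signal given $X$ is at least $M(I+M)^{-1}\succeq M/2$. Hence $U(M)\ge\frac12\log\det(I+M_y/2)\ge\operatorname{tr}M_y/8$. ∎

### 2.2 An equalizer identity

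Let $\Sigma$ and $M$ have a common range $\mathcal R$. Put
$$G=(I+\Sigma)^{-1},\qquad G_x=(I+\Sigma_x)^{-1}\oplus0,\qquad Q=M^{-1}-\Sigma^{-1}.$$
The last two inverses are taken on $\mathcal R$, and $Q$ is zero on $\mathcal R^\perp$.

Give the signal $\xi$ the prior $N(0,\Sigma)$, and let $q_\Sigma(y|x)$ be the Bayes predictive density. It is Gaussian, with mean $\Sigma_{yx}(I+\Sigma_x)^{-1}x$ and a fixed covariance that is at least $I$. Its loss is
$$a(\xi,x)=\mathrm{KL}\big(N(\xi_y,I)\,\|\,q_\Sigma(\cdot|x)\big).$$
Let $e^{f(\xi,x)}$ be the density of the posterior of $\xi$ with respect to $N(0,M)$. Thus
$$f(\xi,x)=\mathrm{const}+\tfrac12\xi'Q\xi-\tfrac12\|x-\xi_x\|^2+\tfrac12x'(I+\Sigma_x)^{-1}x,\qquad \int e^{f(\xi,x)}N(0,M)(d\xi)=1. \tag{2.1}$$
For $\xi\in\mathcal R$, the means of $a$ and $f$ over $x\sim N(\xi_x,I)$ are
$$\bar a(\xi)=U(\Sigma)+\tfrac12\operatorname{tr}\{(G-G_x)(\xi\xi'-\Sigma)\}, \tag{2.2}$$
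$$\bar f(\xi)=H-S(\Sigma,M)+\tfrac12\operatorname{tr}\{(Q+G_x)(\xi\xi'-\Sigma)\}. \tag{2.3}$$

Average these over $\xi\sim N(0,\tilde\Sigma)$, where $\tilde\Sigma$ has range $\mathcal R$. The first average is at least the Bayes risk $U(\tilde\Sigma)$. The second is at most $H-S(\tilde\Sigma,M)$, since the difference is an expected divergence between two posteriors. So $U$ and $S(\cdot,M)$ lie below their tangent planes, and both are concave.

Define $W(M)=\sup_\Sigma\min\{U(\Sigma),S(\Sigma,M)\}$.

**Lemma 2.2.** *For each non-zero $M\in\mathcal C$ there is $\Sigma=\Sigma(M)$ with the following properties.*

*(a) $U(\Sigma)\ge W(M)-\varepsilon H$ and $S(\Sigma,M)\ge W(M)$.*

*(b) $\|Q\|\le1/\varepsilon$ and $M/(1+\|M\|/\varepsilon)\preceq\Sigma\preceq M/\varepsilon$.*

*(c) For every $\xi\in\mathcal R$, $\ \min\{\bar a(\xi),\,H-\bar f(\xi)\}\le V+\varepsilon H$.*

*Proof.* Put $\Phi_\lambda=(1-\lambda)U+\lambda S(\cdot,M)$. We maximize the concave function $\min\{\Phi_\varepsilon,\Phi_1\}$ over matrices positive definite on $\mathcal R$. It is at most $\Phi_1\le H-D$, which tends to $-\infty$ at the boundary and at infinity. So a maximizer $\Sigma$ exists. Since $U\ge0$ and $S\le H$, the maximum $w$ satisfies
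$$W(M)\le w\le\min\{U(\Sigma)+\varepsilon H,\ S(\Sigma,M)\}\le V+\varepsilon H.$$
This proves (a).

At the maximizer, a convex combination of the gradients of the active functions vanishes. Hence there is $\lambda\in[\varepsilon,1]$ with $\Phi_\lambda(\Sigma)=w$ and
$$(1-\lambda)(G-G_x)=\lambda(Q+G_x)$$
as quadratic forms on $\mathcal R$. By (2.2) and (2.3),
$$(1-\lambda)\bar a(\xi)+\lambda\{H-\bar f(\xi)\}=w\qquad\text{for all }\xi\in\mathcal R,$$
which proves (c).

Finally $\lambda Q=(1-\lambda)G-G_x$ on $\mathcal R$. Thus $\|Q\|\le1/\lambda$ and $\lambda Q\preceq(1-\lambda)\Sigma^{-1}$. These give $\Sigma^{-1}\preceq M^{-1}+I/\varepsilon$ and $\lambda M^{-1}\preceq\Sigma^{-1}$ on $\mathcal R$, and (b) follows. ∎

## 3 Bayes risk of layered priors

The Bayes risk of a prior is the conditional mutual information $I(\theta;Y|X)$. Our priors choose one column from each of several disjoint sections, with unequal amplitudes. This structure comes from sparse superposition codes (Joseph & Barron 2014) and their use in compression (Venkataramanan, Sarkar & Tatikonda 2014). We select the amplitudes by dividing the entropy of a tilted Brownian motion, of the kind studied by Föllmer (1985), into equal parts.

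**Proposition 3.1.** *Consider the designs of Theorem 1.2. Let $0\ne M\in\mathcal C$ and $\Sigma$ satisfy*
$$\|M\|\le K,\qquad M/K\preceq\Sigma\preceq KM,\qquad J(\Sigma)+D(\Sigma\|M)\le(1-\varepsilon)H.$$
*Then $R(A,B)\ge U(\Sigma)-o_P(H)$. If $\Sigma=M$, then also $\bar R\ge U(M)-o(H)$.*

*Proof.* **Step 1: the amplitudes.** Divide $[0,|\tau|]$ into intervals of lengths $\tau_1,\dots,\tau_T$, and let $\Omega(u)=\Omega_t$ on the $t$-th interval. Under a law $\mathbb P^\circ$, let $\beta$ be a standard Brownian motion in $\mathbb R^{n+m}$, and let $O\sim N(0,I+\Sigma)$ be independent of it. Put
$$\xi_u=\int_0^u\Omega(w)^{1/2}d\beta_w,\qquad \xi=\xi_{|\tau|}\sim N(0,M).$$
With $\phi_{I+\Sigma}$ the density of $O$, define $d\mathbb Q=h\,d\mathbb P^\circ$ by
$$h=\frac{dN(0,\Sigma)}{dN(0,M)}(\xi)\,\frac{\phi(O-\xi)}{\phi_{I+\Sigma}(O)}.$$
Under $\mathbb Q$ we have $\xi\sim N(0,\Sigma)$, and $O-\xi$ is standard normal and independent of $\beta$.

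Let $h_u=\mathbb E^\circ[h\mid\beta_{\le u},O]$. It is a function of $(\xi_u,O)$, and $h_0=1$. Given $O$ it is a martingale in a Brownian filtration, so it is continuous in $u$. Since $\mathbb E^\circ h\log h<\infty$, the variables $h_u\log h_u$ are uniformly integrable. Therefore $F(u)=\mathbb E_{\mathbb Q}\log h_u$ increases continuously from $0$ to $J(\Sigma)+D(\Sigma\|M)$.

Refine the $T$ intervals to a partition $0=u_0<\dots<u_k=|\tau|$ on whose cells $F$ increases by at most $(1-\varepsilon/2)L$. This is possible with
$$k\le\frac{1-\varepsilon}{1-\varepsilon/2}\,s+T\le s.$$
Put
$$\mu_j=(u_j-u_{j-1})^{1/2},\qquad g_j=(\beta_{u_j}-\beta_{u_{j-1}})/\mu_j,\qquad \ell_j=\log(h_{u_j}/h_{u_{j-1}}).$$
Then $e^{\ell_j}$ is the $\mathbb Q$-density of $g_j$ given $(g_{<j},O)$, relative to $N(0,I)$. Also $\mathbb E_{\mathbb Q}\ell_j\le(1-\varepsilon/2)L$.

**Step 2: concentration in each layer.** We have $\xi=\Lambda g$ for a matrix with $\Lambda\Lambda'=M$. Passing to $\mathbb Q$ changes the law of $g$ only on the row space of $\Lambda$, and its covariance there has eigenvalues in $[1/K,K]$. Since $\|\Lambda\|^2\le K$, the eigenvalues of the $\mathbb Q$-covariance of $(g,O)$ are bounded above and away from zero.

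Now $\ell_j$ is the log-likelihood ratio of two centred Gaussian laws for $(g_{\le j},O)$. One is its law under $\mathbb Q$. The other replaces $g_j$ by an independent standard normal vector. The eigenvalues $\sigma_i$ of the first covariance relative to the second are bounded, and
$$\mathbb E_{\mathbb Q}\ell_j=\tfrac12\sum_i(\sigma_i-1-\log\sigma_i),\qquad \operatorname{Var}_{\mathbb Q}\ell_j=\tfrac12\sum_i(\sigma_i-1)^2.$$
As $(\sigma-1)^2\le2\max(1,\sigma)(\sigma-1-\log\sigma)$, the variance is $O(L)$. The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. Hence, uniformly in $j$,
$$\mathbb E_{\mathbb Q}\big(\ell_j-(1-\varepsilon/4)L\big)_+\le\frac{O(L^2)}{(\varepsilon L/4)^3}=o(1). \tag{3.1}$$

**Step 3: planting.** Let $w=\min_t\lfloor p_t/s\rfloor$, so that $(1-\varepsilon/8)L\le\log w\le L$. Choose disjoint sections of $w$ columns each, with section $j$ in the class $t$ of the $j$-th cell. Pick indices $i_j$ uniformly and independently from the sections, and put $\theta=\sum_j\mu_je_{i_j}$. Let $\Theta_0\subset\Theta(p,s)$ be the set of possible values of $\theta$.

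Write column $i$ of $C$ as $\Omega_{t(i)}^{1/2}\gamma_i$. Extend $\mathbb Q$ by taking $\gamma_{i_j}=g_j$, with all other $\gamma_i$ independent standard normal. Then $C\theta=\xi$, and $O=(X,Y)$ follows **M.1** given $(C,\theta)$. Let $\mathbb P_C$ be the true law of the design, and put
$$\Delta=\mathrm{KL}(\mathbb Q_{C,O}\,\|\,\mathbb P_C\otimes\mathbb Q_O)=I_{\mathbb Q}(C;O)+\mathrm{KL}(\mathbb Q_C\|\mathbb P_C).$$

Apply the chain rule to the $\gamma_i$, section by section. By convexity, also conditioning on $i_1,\dots,i_{j-1}$ can only increase the $j$-th term. The conditional likelihood ratio of section $j$ is then an average of $w$ terms. The planted term is $e^{\ell_j}$, and the others have conditional mean one. Jensen's inequality and (3.1) give
$$\Delta\le\sum_j\mathbb E_{\mathbb Q}\log(1+e^{\ell_j}/w)\le\sum_j\Big\{e^{-\varepsilon L/8}+\mathbb E_{\mathbb Q}\big(\ell_j-(1-\varepsilon/4)L\big)_+\Big\}=o(s).$$
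Under $\mathbb Q$ we have $I(\theta,C;O)=J(\Sigma)$ and $I(\theta,C;X)=J_x(\Sigma)$. Therefore
$$I_{\mathbb Q}(\theta;Y|X,C)=I_{\mathbb Q}(\theta;O|C)-I_{\mathbb Q}(\theta;X|C)\ge U(\Sigma)-\Delta. \tag{3.2}$$
If $\Sigma=M$, then $C$ has its true law and is independent of $\theta$. In that case (3.2) is the bound for $\bar R$.

**Step 4: removing the planting.** Let $R_0(C)$ be the largest Bayes risk of a prior on $\Theta_0$. By (3.2), $\mathbb E_{\mathbb Q}R_0(C)\ge U(\Sigma)-\Delta$. For any prior on $\Theta_0$,
$$I(\theta;Y|X)\le\log w+I(\theta;Y|X,i_j).$$
Given $i_j$, section $j$ contributes only a known shift. So the last term is an average of Bayes risks that do not depend on the columns of section $j$. It follows that changing one section changes $R_0$ by at most $L$.

Under $\mathbb P_C$ the sections are independent. The bounded differences inequality (Boucheron, Lugosi & Massart 2013, Section 6.1) gives
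$$\log\mathbb E\,e^{z(R_0-\mathbb ER_0)}\le z^2sL^2/8\qquad\text{for all real }z.$$
By the variational formula for relative entropy, $\mathbb E_{\mathbb Q}R_0\le\mathbb ER_0+L\sqrt{s\Delta/2}=\mathbb ER_0+o(H)$. Also $R_0=\mathbb ER_0+O_P(L\sqrt s)$. Since $R(A,B)\ge R_0(C)$, the proof is complete. ∎

**Proof of the lower bounds in Theorem 1.2.** We may assume $V>2\varepsilon H$. Choose a feasible pair in (1.2) with value at least $V-\varepsilon H$, and let $M$ be its second member. Then $W(M)\ge V-\varepsilon H$, and $\|M\|$ is bounded by Lemma 2.1(b).

Take $\Sigma=\Sigma(M)$ from Lemma 2.2. As $S(\Sigma,M)>\varepsilon H$, we have $D(\Sigma\|M)<(1-\varepsilon)H$. Lemma 2.1(a) with $b=(1-\varepsilon)H$ gives a pair $(z\Sigma,zM)$ with $U(z\Sigma)\ge V-2\varepsilon H$. By Lemma 2.2(b), this pair satisfies the conditions of Proposition 3.1.

For $\bar R$, apply the same scaling with $\Sigma=M$ to a near-maximizer of (1.3). Finally let $\varepsilon\downarrow0$. ∎

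## 4 Minimax upper bound

We treat both parts of Theorem 1.2 together. For (a), attach to each $M$ the matrix $\Sigma(M)$ of Lemma 2.2. For (b), take $\Sigma(M)=M$ and read $V_0$ for $V$ throughout this section. In both cases $\|Q\|\le1/\varepsilon$ and $\Sigma(M)\preceq M/\varepsilon$.

Let $Z\sim N(0,I_n)$ be independent of $C$. Over unit $2s$-sparse vectors $u$, put
$$\varphi_-=\min_u\|Au\|,\qquad \varphi_+=\max_u\|Cu\|.$$
Let $\chi$ be the largest norm of a projection of $Z$ on the span of $2s$ columns of $A$. Define
$$E_0=\{1/K_0\le\varphi_-\le\varphi_+\le K_0\},\qquad E_1=\{\chi\le K_0\sqrt H\}.$$
By Lemma A.1, $\mathbb P(E_0^c)$ and $\mathbb P(E_1^c|C)$ are at most $e^{-cH}$.

Let $\hat\theta(x)$ be least squares over $\Theta(p,s)$. If $x=A\theta+Z$ with $\theta\in\Theta(p,s)$, comparison of residuals gives
$$\|A(\hat\theta-\theta)\|\le2\chi. \tag{4.1}$$
On $E_0\cap E_1$ it follows that $\|\hat\theta-\theta\|^2\le K_1H$, where $K_1=4K_0^4$.

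### 4.1 Candidates and spread families

We will split the parameter into a core, which is cheap to describe given the past, and a remainder in
$$\mathcal V=\{v\in\mathbb Z^p:\ \|v\|_0\le s,\ \|v\|^2\le K_1H,\ \|v\|_\infty^2\le K_1L/\varepsilon\}.$$
Note that $\log|\mathcal V|\le H+O(s\log L)=H+o(H)$.

Let $\eta>0$ be a small constant depending on $\kappa,T,\varepsilon$. Put
$$k=\lceil3/\varepsilon\rceil,\qquad \delta=\{\eta/(2k^2)\}^2.$$
For $v\in\mathcal V$, let $\tau_t$ be the smallest multiple of $\eta H$ exceeding $\sum_{t(i)=t}v_i^2$, and put $M_v=\sum_t\tau_t\Omega_t$. There are only $O(1)$ distinct matrices $M_v$. They satisfy
$$\|M_v\|\le K,\quad \operatorname{tr}M_v\le KH,\quad M_v\succeq\operatorname{Cov}(Cv),\quad \operatorname{tr}\{M_v-\operatorname{Cov}(Cv)\}\le\kappa T\eta H. \tag{4.2}$$
Write $a_v,f_v$ for the functions of Section 2.2 associated with $M_v$ and $\Sigma(M_v)$. The *candidates* at $x$ are
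$$\mathcal F(x)=\{v\in\mathcal V:\ f_v(Cv,x)\ge H-V-2\varepsilon H\}.$$

The next lemma says that a remainder is either predicted well by a Gaussian density or is a candidate.

**Lemma 4.1.** *For $v\in\mathcal V$ and $x=Av+Z$, consider the alternative*
$$a_v(Cv,x)\le V+2\varepsilon H\quad\text{or}\quad v\in\mathcal F(x). \tag{4.3}$$
*In case (a), it fails with conditional probability at most $e^{-cH}$ for every $C$ in $E_0$. In case (b), it fails with unconditional probability at most $e^{-cH}$.*

*Proof.* We use the following consequence of the Hanson–Wright inequality (Vershynin 2018, Section 6.2) and the normal tail bound. Let $g$ be standard normal, $\|b\|^2+\|\Gamma\|_F^2\le KH$ and $\|\Gamma\|\le K$. Then $b'g+g'\Gamma g$ is within $\varepsilon H/2$ of its mean, except with probability $e^{-cH}$.

On $E_0$ we have $\|Cv\|^2\le KH$. By (4.2), $\Sigma=\Sigma(M_v)$ has $\|\Sigma\|\le K$ and $\|\Sigma\|_F^2\le KH$. So the inequality applies to $a_v(Cv,Av+Z)$ and $f_v(Cv,Av+Z)$ as functions of $Z$. Case (a) follows from Lemma 2.2(c).

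In case (b), $Q=0$. Take $\xi=Cv$ in (2.2) and (2.3). For $\eta\le\varepsilon/(\kappa T)$, the two trace terms have means of size at most $\varepsilon H/2$, by (4.2). By the same inequality, their sizes are at most $\varepsilon H$ except with probability $e^{-cH}$. Lemma 2.1(a) then gives $\min\{\bar a(Cv),H-\bar f(Cv)\}\le V_0+\varepsilon H$, and we conclude as before. ∎

For a non-empty $\mathcal G\subset\mathcal V$, let $\nu_i$ be the fraction of its members with $v_i\ne0$. Call $\mathcal G$ *spread* if $\sum_i\nu_i^2\le\delta s$. The empty family also counts as spread.

**Lemma 4.2.** *Let $E_2$ be the event that, for every $v^0\in\mathcal V$, every spread subfamily of $\mathcal F(Av^0+Z)$ has at most $e^{V+4\varepsilon H}$ members. If $\eta$ is small enough, then $\mathbb P(E_0\cap E_1\cap E_2^c)\le e^{-H}$.*

*Proof.* Call $(v^0,\dots,v^k)\in\mathcal V^{k+1}$ *almost disjoint* if the sizes of the pairwise intersections of the supports sum to at most $\eta s$. Fix such a tuple and put $x=Av^0+Z$.

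For $j\ge1$, obtain $\tilde v^j$ from $v^j$ by deleting the coordinates in the supports of $v^0,\dots,v^{j-1}$. Then $\|v^j-\tilde v^j\|^2\le\eta K_1H/\varepsilon$. The vectors $x,C\tilde v^1,\dots,C\tilde v^k$ are independent.

On $E_0\cap E_1$ we have $|\langle Au,Z\rangle|\le K_0^2\sqrt H\|u\|$ for $2s$-sparse $u$. Hence (2.1) gives
$$|f_{v^j}(Cv^j,x)-f_{v^j}(C\tilde v^j,x)|\le K\sqrt H\,\|v^j-\tilde v^j\|\le\varepsilon H/2. \tag{4.4}$$
Here $K$ does not depend on $\eta$, and the last step holds for small $\eta$.

Let $\zeta\sim N(0,M_{v^j}-\operatorname{Cov}(C\tilde v^j))$ be independent of everything else. The Hessian of $f_{v^j}$ in $\xi$ has norm at most $2/\varepsilon$, and $\operatorname{tr}\operatorname{Cov}\zeta\le\kappa\eta(T+K_1/\varepsilon)H$. For small $\eta$, (2.1) and Jensen's inequality in $\zeta$ give
$$1=\mathbb E\big[e^{f_{v^j}(C\tilde v^j+\zeta,\,x)}\,\big|\,x\big]\ge e^{-\varepsilon H/2}\,\mathbb E\big[e^{f_{v^j}(C\tilde v^j,\,x)}\,\big|\,x\big].$$
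By (4.4), Markov's inequality and independence,
$$\mathbb P\big(E_0\cap E_1\cap\{v^1,\dots,v^k\in\mathcal F(x)\}\big)\le e^{-k(H-V-3\varepsilon H)}.$$
Let $N$ count the almost disjoint tuples with $v^1,\dots,v^k\in\mathcal F(Av^0+Z)$. Summing over all tuples, including over $v^0$, we get
$$\mathbb E[N;E_0\cap E_1]\le\exp\{H+k(V+3\varepsilon H)+o(H)\}. \tag{4.5}$$

Now let $\mathcal G\subset\mathcal F(Av^0+Z)$ be non-empty and spread, and draw $v^1,\dots,v^k$ independently and uniformly from it. Two draws share $\sum_i\nu_i^2\le\delta s$ coordinates on average. By Cauchy–Schwarz, a draw shares at most $\sqrt\delta\,s$ coordinates with $v^0$ on average. The expected total is at most $k^2\sqrt\delta\,s=\eta s/2$. Thus $N\ge|\mathcal G|^k/2$.

On $E_2^c$ it follows that $N\ge\frac12e^{k(V+4\varepsilon H)}$. Since $k\varepsilon\ge3$, the lemma follows from (4.5) and Markov's inequality. ∎

### 4.2 The diversified predictive density

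We reduce a family of candidates to a spread one by deleting members that use popular coordinates. Related deletion procedures appear in the container method (Balogh, Morris & Samotij 2015, Saxton & Thomason 2015) and in spread approximations (Kupavskii & Zakharov 2024).

Suppose $\mathcal G\subset\mathcal V$ is not spread. Put $P=\{i:\nu_i\ge\delta/2\}$, so that $|P|\le2s/\delta$. The coordinates outside $P$ contribute at most $\delta s/2$ to $\sum_i\nu_i^2$. Hence $\sum_{i\in P}\nu_i>\delta s/2$. So at least a fraction $\delta/4$ of the members have $\delta s/4$ or more non-zero coordinates in $P$.

Record $P$, delete those members, and repeat until the family is spread. We call this *peeling*. It records at most $1+(4/\delta)\log|\mathcal V|=O(H)$ sets.

Given $x$, define cores recursively.

- A core of depth $0$ is a vector $b\in\mathbb Z^p$ with $\|b-\hat\theta(x)\|^2\le K_1H$ and at most $\varepsilon s$ non-zero coordinates outside the support of $\hat\theta(x)$.
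- For a core $b$, peel $\mathcal F(x-Ab)$, and let $\mathcal G(b)$ be the spread family that remains. The children of $b$ are the vectors $b+u$, where $u\in\mathcal V$ is supported in one of the recorded sets.

Let $\mathcal K(x)$ be the set of cores of depth at most $\lceil4/\delta\rceil$. There are at most $(ep/\varepsilon s)^{\varepsilon s}(KL)^s$ cores of depth $0$. Each core has at most $O(H)(KL)^{s/\delta}=e^{o(H)}$ children. Therefore
$$\log|\mathcal K(x)|\le\varepsilon H+o(H). \tag{4.6}$$

Our predictive density is
$$\hat q(y|x)=\frac13\Big[\phi(y-B\hat\theta)+\operatorname*{ave}_{b,M}\,q_{\Sigma(M)}(y-Bb\,|\,x-Ab)+\operatorname*{ave}_{b}\ \operatorname*{ave}_{v\in\mathcal G(b)\cup\{0\}}\phi\big(y-B(b+v)\big)\Big].$$
The averages are uniform, with $b$ ranging over $\mathcal K(x)$ and $M$ over the distinct $M_v$.

### 4.3 Proof of the upper bounds in Theorem 1.2

Fix $\theta\in\Theta(p,s)$, and let $\bar\theta$ be its coordinatewise rounding to the nearest integer. A *restriction* of $\bar\theta$ is obtained by setting some coordinates to zero. Let $E_3$ be the event that (4.3) holds for every restriction of $\bar\theta$ in $\mathcal V$. There are at most $2^s=e^{o(H)}$ restrictions. Put $E=E_0\cap E_1\cap E_2\cap E_3$.

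**The loss on $E$.** Let $x=A\bar\theta+Z$. Restrict $\bar\theta$ to the support of $\hat\theta(x)$ together with the coordinates where $\bar\theta_i^2>K_1L/\varepsilon$. Since $\|\hat\theta-\bar\theta\|^2\le K_1H$, the result is a core $b$ of depth $0$, and $\bar\theta-b\in\mathcal V$.

Suppose now that a core $b$ is a restriction of $\bar\theta$, with $v=\bar\theta-b\in\mathcal V$. Then $x-Ab=Av+Z$, and (4.3) leaves three possibilities.

1. The component of $\hat q$ indexed by $(b,M_v)$ has loss at most $V+2\varepsilon H$ at $\bar\theta$.
2. We have $v\in\mathcal G(b)$. Then $\phi(y-B\bar\theta)$ is a component of $\hat q$, and $|\mathcal G(b)|\le e^{V+4\varepsilon H}$ on $E_2$.
3. Peeling deleted $v$ when it recorded some set $P$. Adding to $b$ the part of $v$ on $P$ gives a child. This child is a restriction of $\bar\theta$ with at least $\delta s/4$ more non-zero coordinates, and its remainder lies in $\mathcal V$.

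The third possibility can occur at most $4/\delta$ times in succession. So the first or second occurs at some $b\in\mathcal K(x)$.

Every component of $\hat q$ is Gaussian with covariance at least $I$, and $\|C(\theta-\bar\theta)\|^2\le K_0^2s/4$. Replacing $\bar\theta$ by $\theta$ therefore changes the loss of the selected component by $O(\sqrt{sH})=o(H)$. The loss of a mixture is at most the loss of a component minus the logarithm of its weight. By (4.6), on $E$,
$$\mathrm{KL}\big(N(B\theta,I)\,\|\,\hat q(\cdot|x)\big)\le V+5\varepsilon H+o(H). \tag{4.7}$$

**The exceptional event.** In case (a), call $C$ good if $E_0$ holds and $\mathbb P(E_1\cap E_2^c|C)\le e^{-H/2}$. This definition does not involve $\theta$. By Lemma 4.2 and Markov's inequality, $C$ is good with probability tending to one. For good $C$, Lemma 4.1 gives $\mathbb P(E^c|C)\le e^{-cH}$ uniformly in $\theta$. In case (b), $\mathbb P(E^c)\le e^{-cH}$ uniformly in $\theta$.

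The actual past has mean $A\theta$ rather than $A\bar\theta$. On $E_0$, the likelihood ratio between these two laws has second moment at most $e^{K_0^2s/4}$. By Cauchy–Schwarz, (4.7) fails for the actual $X$ with conditional probability at most
$$e^{K_0^2s/8}\,\mathbb P(E^c|C)^{1/2}.$$
Since $s=o(H)$, the failure probability is $o(1)$ uniformly in $\theta$. This holds given a good $C$ in case (a), and unconditionally in case (b).

By (4.1), the loss of $\hat q$ is always at most $\log3+2\chi^2\varphi_+^2/\varphi_-^2$, with $\chi$ computed from the actual noise. Lemma A.1 shows that this bound has second moment $O(H^2)$ in both cases. So the exceptional event contributes $o(H)$ to the risk. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 1.2. ∎

## 5 Deterministic designs and explicit risks

### 5.1 Stability of the minimax risk

**Lemma 5.1.** *Suppose that for all unit $2s$-sparse $u$,*
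$$\|Au\|,\|\tilde Au\|\ge1/K,\qquad \big|\|Au\|^2-\|\tilde Au\|^2\big|+\big|\|Bu\|^2-\|\tilde Bu\|^2\big|\le\omega.$$
*Then $|R(A,B)-R(\tilde A,\tilde B)|=O(K^2\omega H)$.*

*Proof.* Fix a finitely supported prior. Observe $\sqrt z\,A\theta$ and $\sqrt{1-z}\,\tilde A\theta$ in independent standard normal noise, and let $I(z)$ be the mutual information. Let $\theta^*$ be a conditionally independent draw from the posterior. The identity of Guo, Shamai & Verdú (2005) states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error of the signal. It gives
$$\frac{dI}{dz}=\tfrac14\mathbb E\big\{\|A(\theta-\theta^*)\|^2-\|\tilde A(\theta-\theta^*)\|^2\big\}.$$
As $\theta-\theta^*$ is $2s$-sparse, this is at most $\omega/2$ times the Bayes quadratic risk in absolute value. The interpolated design has $\varphi_-\ge1/K$. By (4.1) and Lemma A.1, the quadratic risk is $O(K^2H)$.

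The same argument applies to $C$ and $\tilde C$. So $I(\theta;Y|X)=I(\theta;X,Y)-I(\theta;X)$ changes by $O(K^2\omega H)$, uniformly in the prior. Now apply Lemma A.2. ∎

### 5.2 Proof of Theorem 1.1

Let $\Gamma$ be a $p\times p$ matrix with independent $N(0,1/p)$ entries. The columns of $C\Gamma$ are independent $N(0,\Omega_1)$, so Theorem 1.2 and Lemma A.1 apply to it. By Lemma 5.1, it suffices to couple $\Gamma$ and $\Psi$ so that
$$\sup_u\big|u'\Psi'N\Psi u-u'\Gamma'N\Gamma u\big|=o_P(1),\qquad N\in\{A'A,B'B\}.$$
Here and below $u$ ranges over unit $2s$-sparse vectors.

Put $b=(H/p)^{1/4}\to0$. Let the rows of the $d\times p$ matrix $E$ be the right singular vectors of $C$ whose squared singular values exceed $bp/H$. Then $d\le\kappa H/b=o(p)$. Put $\Pi=E'E$. We treat $\Pi N\Pi$ and $N-\Pi N\Pi$ separately.

In the polar decomposition of $E\Gamma$, the factor with orthonormal rows is uniformly distributed. So we may couple the matrices with
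$$E\Gamma=\Lambda E\Psi,\qquad \Lambda=(E\Gamma\Gamma'E')^{1/2}.$$
The usual bounds on Gaussian singular values (Vershynin 2018, Section 4.6), with a union bound over supports, show that $\|\Lambda^{-1}-I\|^2$ and $\sup_u\|E\Gamma u\|^2$ are $O_P((d+H)/p)$. Since $\|C\|^2\le\kappa p/H$,
$$\sup_u\|C\Pi(\Psi-\Gamma)u\|=O_P\Big(\frac{d+H}{\sqrt{Hp}}\Big)=O_P(b).$$
The bound on $\varphi_+$ in Lemma A.1 also gives $\sup_u\|C\Pi\Gamma u\|=O_P(1)$. So the two forms of $\Pi N\Pi$ agree up to $o_P(1)$.

Next put $N_1=(N-\Pi N\Pi)/p$. Its operator norm is at most $2\sqrt{\kappa b}/H$, and its trace norm is at most $2\kappa$. For standard normal $g$ and fixed $z\in(0,1)$, the Hanson–Wright inequality gives
$$\mathbb P(|g'N_1g-\operatorname{tr}N_1|>z)\le2e^{-cz^2H/\sqrt b},\qquad \mathbb P\big(\big|\|g\|^2/p-1\big|>z\big)\le2e^{-cz^2p}.$$
For fixed $u$, the vectors $\Gamma u$ and $\Psi u$ have the laws of $g/\sqrt p$ and $g/\|g\|$. Take a $1/4$-net of the unit sphere of each support, with at most $e^{3H}$ points in all. A union bound shows that both forms of $N-\Pi N\Pi$ equal $\operatorname{tr}N_1+o_P(1)$, uniformly in $u$. ∎

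### 5.3 Proofs of the corollaries

Suppose that each $\Omega_t$ is block diagonal with scalar past and future blocks. Given a feasible pair with positive value, average $\Sigma$ over independent rotations of the two blocks. By the concavity shown in Section 2.2, this does not decrease $\min\{U,S\}$. Lemma 2.1(a) then restores feasibility. So in (1.2) we may take $\Sigma$ of the same block-scalar form.

*Proof of Corollary 1.3.* Consider a Gaussian design with $\Omega_t=d^{-1}\operatorname{diag}(I_d,r_t^{-1}I_d)$, where $d/H\to\infty$. By chi-square concentration and a net, it satisfies the hypotheses of the corollary in probability. By Lemma 5.1 and Theorem 1.2, it suffices to compute its $V$.

Let $\Sigma=\operatorname{diag}(aI,bI)$ and $M=\operatorname{diag}(a_0I,b_0I)$ be feasible and non-zero. Then $b_0\le a_0/\min_tr_t$. Since $J+D=o(d)$, we have $a,b\to0$, $a/a_0\to1$ and $b/b_0\to1$. Thus $U/J\le1/(1+\min_tr_t)+o(1)$. This bound is attained, with $J=H$, by taking $\Sigma=M$ proportional to the $\Omega_t$ with the smallest $r_t$. ∎

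*Proof of Corollary 1.4.* By passing to subsequences, we may assume that either $n/H$ is bounded away from zero or $n=o(H)$.

In the first case (1.1) holds. A feasible $\Sigma$ is supported on $\{\xi_y=r^{-1/2}\xi_x\}$. Let $\sigma_j$ be the eigenvalues of $\Sigma_x$, and put $z_j=\log\{1+(1+1/r)\sigma_j\}$. Then
$$J=\tfrac12\sum_{j=1}^nz_j,\qquad U=\tfrac12\sum_{j=1}^n\psi(z_j),\qquad \psi(z)=\log\frac{1+r}{r+e^{-z}}.$$
The function $\psi$ is increasing and strictly concave. Hence $U\le\frac n2\psi(2H/n)$, with equality for a suitable $\Sigma=M$. This value is of order $H$, so Theorem 1.2 gives (1.4).

In the second case, the rule $N(r^{-1/2}X,(1+1/r)I)$ has constant risk $\frac n2\log(1+1/r)$. For the lower bound, fix $z>0$. Since $n/\log p\to\infty$, there is $\tilde s\le s$ with $\tilde s\to\infty$ and $\tilde s\log(p/\tilde s)\sim zn$. The first case, applied to $\Theta(p,\tilde s)$, gives $R\ge(1+o_P(1))\frac n2\psi(2z)$. Let $z\to\infty$. ∎

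*Proof of Corollary 1.5.* Take $\Sigma=\operatorname{diag}(aI_n,\alpha bI_m)$ and $M=z\operatorname{diag}(I_n,\alpha I_m)$. The divergence $D$ is smallest at $z=(na+mb)/(n+m)$, where it equals the bracket in (1.5). This gives the formulas.

The bracket and its gradient vanish when $a=b$. At the maximizer for $V_0$, a small fixed decrease of $a$ therefore creates slack of order $H$ in (1.5). This permits a fixed increase of $b$, so $V-V_0$ is of order $H$. ∎

## 6 Discussion

In the orthogonal model, risk is diversified separately in each coordinate. Here it is diversified over whole vectors, after their shared coordinates have been removed. The rule of Section 4 combines this with flattened Gaussian densities, the two devices studied separately in Chapters 4 and 3 of Mukherjee (2013). Lemma 2.2 shows that one of them always suffices.

The rule uses $s$ and the $\Omega_t$, and it is not computationally efficient. The error $o(H)$ does not determine the constant when the future design has vanishing relative energy. We have not treated structured designs with strongly correlated columns, or classes of regressors so small that $\log(p_t/s)$ is not asymptotic to $L$.

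## Appendix

**Lemma A.1.** *For every $A$ and $z\ge0$, $\mathbb P(\chi>3\sqrt H+z)\le e^{-z^2/2}$. For the designs of Theorem 1.2 there is $K_0\ge4$ such that*
$$\mathbb P\big(\max\{\varphi_+,1/\varphi_-\}>y\big)\le y^{-cH}\qquad\text{for all }y\ge K_0.$$
*In particular, every fixed moment of $\chi/\sqrt H$, $\varphi_+$ and $1/\varphi_-$ is bounded.*

*Proof.* There are $e^{(2+o(1))H}$ supports of size $2s$. Each projection of $Z$ has norm above $\sqrt{2s}+w$ with probability at most $e^{-w^2/2}$. A union bound gives the first claim.

For a unit vector $u$, the covariance of $Cu$ is a convex combination of the $\Omega_t$, so it satisfies (1.1). Gaussian concentration gives
$$\mathbb P(\|Cu\|>\sqrt\kappa+w)\le e^{-Hw^2/(2\kappa)}.$$
Using $1/2$-nets with at most $e^{3H}$ points in all, we get $\mathbb P(\varphi_+>y)\le e^{-cy^2H}$ for $y$ above a constant. This step uses only the two upper bounds in (1.1).

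The covariance of $Au$ has trace $1$ and norm at most $\kappa/H$. By concavity of the logarithm,
$$\mathbb Ee^{-z\|Au\|^2}\le(1+2z\kappa/H)^{-H/(2\kappa)}.$$
Taking $z=H/(2\kappa w^2)$ gives $\mathbb P(\|Au\|\le w)\le(ew^2)^{H/(2\kappa)}$.

Take $y^{-2}$-nets with at most $e^{3H}y^{4s}$ points in all. If $\varphi_+\le y$ and $\varphi_-<1/y$, some net point has $\|Au\|\le2/y$. This has probability at most $e^{3H}y^{4s}(4e/y^2)^{H/(2\kappa)}$. As $s=o(H)$, the bound is at most $y^{-H/(2\kappa)}$ for $y\ge K_0$. ∎

**Lemma A.2.** *For all $A,B$, $R(A,B)$ is the supremum of $I(\theta;Y|X)$ over finitely supported priors on $\Theta(p,s)$.*

*Proof.* The minimax risk is at least every Bayes risk. For the converse we follow the approach of Brown, George & Xu (2008). Consider the functions $q$ with $0\le q\le(2\pi)^{-m/2}$ and $\int q(y|x)\,dy\le1$ for almost all $x$. They form a bounded, closed, convex subset of $L^2$ of standard Gaussian measure, which is therefore weakly compact. On this set each $\rho(\theta,\cdot)$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence it is weakly lower semicontinuous.

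The Kneser–Kuhn minimax theorem (Johnstone 2019, Appendix A) allows infimum and supremum to be exchanged for a payoff that is convex and lower semicontinuous on a compact convex set, and concave in the other argument. The Bayes predictive densities belong to our set. Completing $q$ to a probability density cannot increase its risk. The lemma follows. ∎
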